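\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\lD}{\underline{\mathcal{D}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[An elementary proof of a non-smooth maximum principle]{An elementary proof of a corrected discrete time maximum principle with frequency constraints for non-smooth systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of a Pontryagin maximum principle for finite horizon discrete time problems with (a) closed pointwise constraints on the states and the controls, (b) frequency constraints on both trajectories, and (c) locally Lipschitz dynamics and costs. The proof uses compactness and the expansion of a square; it needs no multiplier rule, separation theorem, variational principle or subdifferential calculus. A principle for such problems was stated by Kotpalliwar, Paruchuri, Chatterjee and Banavar for ``regular'' dynamics. If this means that every linear combination of the components is regular, we obtain their theorem exactly as printed. If it means that each component is regular, we show by a scalar example that the printed theorem is false, and we prove it under the same hypotheses with one correction: a component of the dynamics whose adjoint variable is positive must be differentiated from the left.
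\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Since Lagrange, constraints in extremal problems have been handled by attaching multipliers to them, and the discrete time Pontryagin maximum principle is the form that this idea takes for controlled difference equations. Kotpalliwar, Paruchuri, Chatterjee and Banavar \cite[Theorem 4.2]{KPCB19} formulated such a principle for locally Lipschitz, regular dynamics in the presence of
\begin{itemize}[label=$\circ$,leftmargin=*]
\item closed constraint sets for the state and the control at every instant, and
\item frequency constraints, which couple all the instants of the state trajectory and of the control trajectory.
\end{itemize}
This article makes two contributions concerning that result.

The first concerns its statement. Regularity is defined in \cite{KPCB19} for real valued functions only, but is assumed of vector valued dynamics. Under the natural reading, that each component is regular, \emph{the theorem is false as printed}, and so we cannot prove it in that form. Our counterexample has a scalar state and satisfies the definition in \cite{KPCB19} to the letter. We prove instead a principle that needs no regularity at all. Under componentwise regularity it gives all seven conditions of \cite{KPCB19}, with left-hand derivatives in place of right-hand ones for those components whose adjoint variable is positive. If every linear combination of the components is regular, which is the property that the argument in \cite{KPCB19} uses, it gives all seven conditions unchanged.

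The second contribution is the simplicity of the proof. For smooth systems, the principle with frequency constraints on the controls was derived in \cite{PC17} from Boltyanskii's method of tents \cite{Bol75}; the short proof on manifolds in \cite{ACB18} takes that result as its input. Kipka and Gupta \cite{KG17} treat Lipschitz costs and smooth dynamics by exact penalization and subdifferential calculus. The argument in \cite{KPCB19} combines a sum rule for generalized gradients, two theorems on convex cones, and Clarke's multiplier rule \cite{Cla76}, \cite[Theorem 10.47]{Cla13}. The last of these carries the difficulty; its classical proof rests on Ekeland's variational principle and the calculus of generalized gradients. We use none of these results.

Our starting point is McShane's quadratic penalty proof of the smooth multiplier rule \cite{McS73}; see \cite{BO02} for its extension to closed constraint sets and \cite{HS24} for a recent exposition. The treatment of a constraint set through its distance function and nearest points comes from Mordukhovich's method of metric approximations \cite{Mor76}. The closest earlier arguments for Lipschitz data that we know are those of Mordukhovich (see \cite{Mor06}) and of Ye and Zhang \cite{YZ13}. They apply a nonsmooth Fermat rule to the penalized problem, expand by subdifferential sum and chain rules, and pass to the limit in the subgradients. The multiplier rules so obtained are finer than what is needed here, and Theorem \ref{th:main} can be deduced from them, so we claim no novelty for it as a necessary condition. Our simplification is that the penalized cost need not be differentiated in any sense. If the penalty parameter is $k$, it is enough to compare its values at two points whose distance is of order $k^{-2}$.

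The problem is stated in \S\ref{sec:problem} and the definitions are collected in \S\ref{sec:prelims}. In \S\ref{sec:main} we state the principle and deduce the conditions of \cite{KPCB19} from it. The proof occupies \S\ref{sec:proof}, and \S\ref{sec:examples} contains the counterexamples.

\section{Problem Setup}\label{sec:problem}

Fix a horizon $N\ge1$ and consider the system
\begin{equation}\label{eq:dyn}
x_{t+1}=f_t(x_t,u_t)\quad\text{for }t=0,\dots,N-1,
\end{equation}
with states $x_t\in\R^d$ and controls $u_t\in\R^m$. The problem is
\begin{equation}\label{eq:ocp}
\boxed{\begin{aligned}
&\text{minimize}&&\sum_{t=0}^{N-1}c_t(x_t,u_t)+c_N(x_N)\\
&\text{subject to}&&
\begin{cases}
\text{the dynamics \eqref{eq:dyn}},\\
x_t\in S_t\quad\text{for }t=0,\dots,N,\\
u_t\in U_t\quad\text{for }t=0,\dots,N-1,\\
F(x):=\Upsilon_x+\sum_{t=0}^{N}F_t(x_t)=0,\\
G(u):=\Upsilon_u+\sum_{t=0}^{N-1}G_t(u_t)=0,
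\end{cases}
\end{aligned}}
\end{equation}
with the following data:
\begin{enumerate}[label=\textup{(\ref{eq:ocp}-\alph*)},leftmargin=*]
\item closed sets $S_t\subset\R^d$ and $U_t\subset\R^m$;
\item locally Lipschitz dynamics $f_t$ and costs $c_t$;
\item vectors $\Upsilon_x\in\R^{\nu_x}$, $\Upsilon_u\in\R^{\nu_u}$ and locally Lipschitz maps $F_t:\R^d\to\R^{\nu_x}$, $G_t:\R^m\to\R^{\nu_u}$.
\end{enumerate}
The equations $F=0$ and $G=0$ are the \emph{frequency constraints}; they can express the vanishing of prescribed discrete Fourier coefficients. As in \cite[\S5.1]{KPCB19}, the unknown is the pair $(x,u)$, and a prescribed initial state corresponds to a singleton $S_0$. In \cite{KPCB19} the maps $c_t,F_t,G_t$ are continuously differentiable; we assume this only where we say so.

We write $z_t=(x_t,u_t)$ for $t<N$ and $z_N=x_N$. In a formula stated for $t=0,\dots,N$, everything that refers to the control is omitted at $t=N$.

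\section{Preliminaries}\label{sec:prelims}

All norms are Euclidean, and $\R^n$ is identified with its dual.

\begin{definition}
Let $g:\R^n\to\R$ be locally Lipschitz. Its \emph{directional derivative} (if it exists), \emph{generalized derivative} and \emph{lower generalized derivative} at $z$ along $v$ are
\begin{gather*}
\D_vg(z)=\lim_{\theta\downarrow0}\frac{g(z+\theta v)-g(z)}{\theta},\qquad
g^\circ(z;v)=\limsup_{z'\to z,\ \theta\downarrow0}\frac{g(z'+\theta v)-g(z')}{\theta},\\
\lD_vg(z)=\liminf_{z'\to z,\ \theta\downarrow0}\frac{g(z'+\theta v)-g(z')}{\theta}.
\end{gather*}
The function $g$ is \emph{regular} at $z$ if $\D_vg(z)$ exists and equals $g^\circ(z;v)$ for every $v$. In that case $\D^-_vg(z):=-\D_{-v}g(z)$ is its \emph{left-hand derivative}, obtained by taking $\theta\uparrow0$ in the first limit.
\end{definition}

Being a lower limit, $\lD_v$ satisfies $\lD_v(g+h)\ge\lD_vg+\lD_vh$. For continuously differentiable $g$ the mean value theorem gives $\lD_vg=\ip{\nabla g}{v}$. If $g$ is regular at $z$, then
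\begin{equation}\label{eq:sign}
\lD_v(ag)(z)=
\begin{cases}
a\,g^\circ(z;v)=a\,\D_vg(z)&\text{for }a\le0,\\
-a\,g^\circ(z;-v)=a\,\D^-_vg(z)&\text{for }a>0;
\end{cases}
\end{equation}
for the second line, take $z'+\theta v$ as the base point of the difference quotient.

\begin{definition}
Let $S\subset\R^n$ be closed, let $d_S$ be the distance to $S$, and let $s\in S$. The \emph{Clarke tangent and normal cones} are
\[
T^C_S(s)=\{w: d_S^\circ(s;w)\le0\},\qquad
N^C_S(s)=\{\eta:\ip{\eta}{w}\le0\text{ for all }w\in T^C_S(s)\}.
\]
The \emph{limiting normal cone} $N^L_S(s)$ consists of all limits $\eta=\lim_k\tau_k(a_k-s_k)$, where $\tau_k\ge0$, $a_k\to s$, and $s_k$ is a point of $S$ nearest to $a_k$.
\end{definition}

We need one standard fact about these cones, and include its proof.

\begin{lemma}\label{lem:normal}
$N^L_S(s)\subset N^C_S(s)$.
\end{lemma}

\begin{proof}
Let $\eta,\tau_k,a_k,s_k$ be as in the definition, and note that $s_k\to s$. Let $w\in T^C_S(s)$ and $\varepsilon>0$. For large $k$ and small $\theta>0$,
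\[
\varepsilon\theta\ge d_S(s_k+\theta w)\ge\norm{a_k-s_k}-\norm{a_k-s_k-\theta w}.
\]
Dividing by $\theta$ and letting $\theta\downarrow0$ gives $\ip{a_k-s_k}{w}\le\varepsilon\norm{a_k-s_k}$, an inequality that is trivial if $a_k=s_k$. Multiply by $\tau_k$, let $k\to\infty$, and then let $\varepsilon\downarrow0$.
\end{proof}

\section{Main result}\label{sec:main}

Given multipliers $\alpha\in\R$, $\beta\in\R^{\nu_x}$, $\gamma\in\R^{\nu_u}$ and adjoint vectors $p_0,\dots,p_{N-1}\in\R^d$, put $p_{-1}=0$ and define the Hamiltonians
\begin{equation}\label{eq:ham}
\begin{aligned}
H_t(\xi,\mu)&=\ip{p_t}{f_t(\xi,\mu)}-\alpha c_t(\xi,\mu)-\ip{\beta}{F_t(\xi)}-\ip{\gamma}{G_t(\mu)}\quad\text{for }t<N,\\
H_N(\xi)&=-\alpha c_N(\xi)-\ip{\beta}{F_N(\xi)}.
\end{aligned}
\end{equation}

\begin{theorem}\label{th:main}
Let $(x^*,u^*)$ be a local solution of \eqref{eq:ocp}, with closed constraint sets and locally Lipschitz data. Then there exist $\alpha\in\{0,1\}$, $\beta$, $\gamma$ and $(p_t)_{t=0}^{N-1}$, not all zero, and vectors $\eta_t\in N^L_{S_t}(x_t^*)\subset N^C_{S_t}(x_t^*)$ such that, for $t=0,\dots,N$,
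\begin{equation}\label{eq:main}
\lD_{(y,w)}H_t(z_t^*)\le\ip{p_{t-1}+\eta_t}{y}
\quad\text{for all }y\in\R^d\text{ and }w\in T^C_{U_t}(u_t^*).
\end{equation}
\end{theorem}

The proof is given in \S\ref{sec:proof}. We first compare the statement with \cite[Theorem 4.2]{KPCB19}. That theorem asserts, for regular $f_t$ and continuously differentiable $c_t,F_t,G_t$, the existence of multipliers\footnote{Our $\alpha,\beta,\gamma,p_t,\eta_t$ are denoted there by $\eta_c,\widehat{\eta^x},\widehat{\eta^u},\eta^f_t,\eta^x_t$. All our references to \cite{KPCB19} are to the arXiv version dated March 28, 2019.} with $\eta_t\in N^C_{S_t}(x_t^*)$ that satisfy:
\begin{enumerate}[label=\textup{(C-\roman*)},leftmargin=*,widest=vii]
\item\label{C1} non-negativity: $\alpha\in\{0,1\}$;
\item\label{C2} non-triviality: $(\alpha,\beta,\gamma,p_0,\dots,p_{N-1})\ne0$;
\item\label{C3} state and adjoint dynamics: $x^*_{t+1}=\frac{\partial H_t}{\partial p_t}(z_t^*)$ for $t<N$, and
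\[
\D_{(y,0)}H_t(z_t^*)\le\ip{p_{t-1}+\eta_t}{y}\quad\text{for all }y\in\R^d,\ t=1,\dots,N-1;
\]
\item\label{C4} transversality: $\D_{(y,0)}H_0(z_0^*)\le\ip{\eta_0}{y}$ for all $y\in\R^d$, and
\[
p_{N-1}=-\alpha\nabla c_N(x_N^*)-F_N'(x_N^*)^\top\beta-\eta_N;
\]
\item\label{C5} Hamiltonian maximization: $\D_{(0,w)}H_t(z_t^*)\le0$ for all $w\in T^C_{U_t}(u_t^*)$, $t<N$;
\item\label{C6} the state frequency constraints $F(x^*)=0$;
\item\label{C7} the control frequency constraints $G(u^*)=0$.
\end{enumerate}

\begin{corollary}\label{cor:kpcb}
Suppose that $c_t,F_t,G_t$ are continuously differentiable, and let $R_t=H_t-\ip{p_t}{f_t}$, for $t<N$, be the smooth part of the Hamiltonian. The multipliers of Theorem \ref{th:main} have the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item They satisfy \ref{C1}--\ref{C7} with $\lD$ in place of $\D$.
\item If each component $f_t^i$ is regular at $z_t^*$, they satisfy \ref{C1}--\ref{C7} with $\D_vH_t(z_t^*)$ replaced by
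\begin{equation}\label{eq:corrected}
\sum_{i:\,p_t^i\le0}p_t^i\,\D_vf_t^i(z_t^*)+\sum_{i:\,p_t^i>0}p_t^i\,\D^-_vf_t^i(z_t^*)+\ip{\nabla R_t(z_t^*)}{v}.
\end{equation}
\item If $-\ip{p_t}{f_t}$ is regular at $z_t^*$ for each $t$, they satisfy \ref{C1}--\ref{C7} exactly as written. This is the case, in particular, if $\ip{q}{f_t}$ is regular for every $q\in\R^d$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Conditions \ref{C1} and \ref{C2} are part of the theorem. The state equation, \ref{C6} and \ref{C7} express feasibility. Setting $w=0$ in \eqref{eq:main} gives the inequalities in \ref{C3} and \ref{C4}, and setting $y=0$ gives \ref{C5}. At $t=N$ both sides of \eqref{eq:main} are linear in $y$, so $\nabla H_N(x_N^*)=p_{N-1}+\eta_N$. This is the equation in \ref{C4}.

(b) Since $H_t=\sum_ip_t^if_t^i+R_t$, superadditivity of $\lD_v$ and \eqref{eq:sign} show that \eqref{eq:corrected} is at most $\lD_vH_t(z_t^*)$. Now apply (a).

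(c) In the same way, \eqref{eq:sign} with $g=-\ip{p_t}{f_t}$ and $a=-1$ gives $\D_vH_t(z_t^*)\le\lD_vH_t(z_t^*)$.
\end{proof}

\begin{remark}
The expression \eqref{eq:corrected} differs from $\D_vH_t(z_t^*)$ only in the use of $\D^-$ in its second sum. The two agree if $p_t^i\le0$ for every component $f_t^i$ that is not differentiable at $z_t^*$. The examples in \S\ref{sec:examples} show that, in the setting of (b), none of \ref{C3}, \ref{C4}, \ref{C5} can in general be left uncorrected.
\end{remark}

\begin{remark}
The gap in \cite{KPCB19} is in \S5.2, where regularity of $\sum_t\ip{p_t}{x_{t+1}-f_t(x_t,u_t)}$ is inferred from that of the $f_t$. Negative multiples of regular functions need not be regular, as $-|\xi|$ shows. Assuming that $\ip{q}{f_t}$ is regular for every $q$ closes the gap, but it also excludes kinks. Indeed, $g^\circ(z;\cdot)$ is sublinear \cite[Chapter 10]{Cla13}, so $v\mapsto\D_vg(z)$ is linear whenever both $g$ and $-g$ are regular at $z$.
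\end{remark}

The companion result for nonsmooth costs, \cite[Theorem 4.11]{KPCB19}, needs no correction and also follows.

\begin{corollary}
Suppose that $f_t,F_t,G_t$ are continuously differentiable and that each $c_t$ is regular at $z_t^*$. Then the multipliers of Theorem \ref{th:main} satisfy \ref{C1}--\ref{C7}, with the equation in \ref{C4} replaced by
\[
\alpha\,\D_yc_N(x_N^*)+\ip{p_{N-1}+F_N'(x_N^*)^\top\beta+\eta_N}{y}\ge0\quad\text{for all }y\in\R^d.
\]
\end{corollary}

\begin{proof}
Each $H_t$ is the sum of $-\alpha c_t$ and a continuously differentiable function. By \eqref{eq:sign} with $a=-\alpha\le0$ we have $\D_vH_t(z_t^*)\le\lD_vH_t(z_t^*)$. Insert this in \eqref{eq:main}, and set $w=0$ or $y=0$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

There are three steps:
\begin{enumerate}[label=\textup{Step (\Roman*)},leftmargin=*,widest=III]
\item We penalize the constraints; the normalized residuals yield the multipliers.
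\item We displace the $k$-th penalized minimizer by $k^{-2}v$ and expand the squares.
\item We choose $v$ supported at a single instant.
\end{enumerate}

\subsection{Step (I): Penalization}
Let $z=(z_0,\dots,z_N)$, let $J(z)$ be the cost in \eqref{eq:ocp}, and set
\[
\Omega=\prod_{t=0}^{N-1}(S_t\times U_t)\times S_N,\qquad
E(z)=\Bigl(\bigl(x_{t+1}-f_t(z_t)\bigr)_{t=0}^{N-1},\,F(x),\,G(u)\Bigr).
\]
Thus $z$ is feasible if and only if $z\in\Omega$ and $E(z)=0$. Choose a closed ball $B$ of positive radius centered at $z^*$, on which $J$ and $E$ are Lipschitz and in which $z^*$ is optimal. For $k=1,2,\dots$ let $z^k$ minimize over $B$ the continuous function
\[
P_k(z)=J(z)+\norm{z-z^*}^2+\frac k2\bigl(\norm{E(z)}^2+d_\Omega(z)^2\bigr).
\]
We have $P_k(z^k)\le P_k(z^*)=J(z^*)$, and $J$ is bounded on $B$. Hence every cluster point $\bar z$ of $(z^k)$ is feasible and satisfies $J(\bar z)+\norm{\bar z-z^*}^2\le J(z^*)\le J(\bar z)$. Therefore $z^k\to z^*$.

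Let $s^k$ be a point of $\Omega$ nearest to $z^k$, and choose $\alpha_k\in(0,1]$ so that
\[
(\alpha_k,\lambda_k,\zeta_k):=\alpha_k\bigl(1,\;kE(z^k),\;k(z^k-s^k)\bigr)
\]
is a unit vector. From now on $k$ runs through a subsequence along which these vectors converge to a unit vector $(\alpha,\lambda,\zeta)$. Then $\alpha\ge0$. Name the blocks of $\lambda$ and $\zeta$ by
\[
\lambda=(p_0,\dots,p_{N-1},\beta,\gamma),\qquad
\zeta=(\eta_0,\omega_0,\dots,\eta_{N-1},\omega_{N-1},\eta_N).
\]
Because $\Omega$ is a product, each block of $s^k$ is a point of its factor nearest to the corresponding block of $z^k$. So, by definition, $\eta_t\in N^L_{S_t}(x_t^*)$ and $\omega_t\in N^L_{U_t}(u_t^*)$.

\subsection{Step (II): One comparison}
Fix a direction $v$, and for a map $g$ write
\[
\delta_kg=k^2\bigl(g(z^k+k^{-2}v)-g(z^k)\bigr).
\]
For large $k$ the point $z^k+k^{-2}v$ lies in $B$. Hence $\delta_kP_k\ge0$, and $\delta_kJ$ and $\delta_kE$ are bounded by the Lipschitz property. Use $d_\Omega(z^k+k^{-2}v)\le\norm{z^k-s^k+k^{-2}v}$ and $d_\Omega(z^k)=\norm{z^k-s^k}$, and expand the three squares:
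\[
0\le\delta_kP_k\le\delta_kJ+\ip{kE(z^k)}{\delta_kE}+\ip{k(z^k-s^k)}{v}+\varepsilon_k,
\]
where
\[
\varepsilon_k=2\ip{z^k-z^*}{v}+\frac{\norm v^2}{k^2}+\frac{\norm{\delta_kE}^2+\norm v^2}{2k}\longrightarrow0.
\]
Multiply by $\alpha_k$. Since $\delta_kJ$ and $\delta_kE$ are bounded, replacing $(\alpha_k,\lambda_k,\zeta_k)$ by its limit introduces an error that tends to zero. With $L=\alpha J+\ip{\lambda}{E}$ we obtain
\begin{equation}\label{eq:key}
\liminf_k\,\delta_kL+\ip{\zeta}{v}\ge0.
\end{equation}

\subsection{Step (III): One instant at a time}
By \eqref{eq:ham},
\[
L(z)=\ip{\beta}{\Upsilon_x}+\ip{\gamma}{\Upsilon_u}+\sum_{t=0}^N\bigl(\ip{p_{t-1}}{x_t}-H_t(z_t)\bigr).
\]
Let $v$ have an arbitrary block $(y,w)$ at time $t$ and zeros elsewhere. Then
\[
\delta_kL=\ip{p_{t-1}}{y}-\frac{H_t\bigl(z_t^k+k^{-2}(y,w)\bigr)-H_t(z_t^k)}{k^{-2}}.
\]
Since $z_t^k\to z_t^*$, the lower limit of the last quotient is at least $\lD_{(y,w)}H_t(z_t^*)$. Thus \eqref{eq:key} gives
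\begin{equation}\label{eq:block}
\lD_{(y,w)}H_t(z_t^*)\le\ip{p_{t-1}+\eta_t}{y}+\ip{\omega_t}{w}\quad\text{for all }y,w.
\end{equation}
For $w\in T^C_{U_t}(u_t^*)$ the last term is nonpositive by Lemma \ref{lem:normal}, which proves \eqref{eq:main}.

If $(\alpha,\lambda)$ were zero, every $H_t$ would vanish, and \eqref{eq:block} with $(y,w)=-(\eta_t,\omega_t)$ for each $t$ would give $\zeta=0$. This is impossible because $(\alpha,\lambda,\zeta)$ is a unit vector. Finally, if $\alpha>0$, divide all the multipliers by $\alpha$. \qed

\section{Examples}\label{sec:examples}

In all three examples $d=m=1$ and the costs are linear. The dynamics are linear or maxima of two linear functions, and hence are regular everywhere. Thus Assumption 4.1 of \cite{KPCB19} holds in the sense of Definition 3.3 of that article.

\subsection{Example 1: The adjoint dynamics}
Let $N=2$ and take
\begin{gather*}
f_0(\xi,\mu)=\mu,\qquad f_1(\xi,\mu)=|\xi|,\qquad c_0(\xi,\mu)=2\mu,\qquad c_1=0,\qquad c_2(\xi)=-\xi,\\
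S_0=S_1=S_2=\R,\qquad U_0=[0,1],\qquad U_1=\R,\\
F(x)=x_0+x_1+x_2,\qquad G(u)=u_0+u_1.
\end{gather*}
The frequency constraints remove the zeroth Fourier coefficient of each trajectory. The feasible pairs are $x=(-2a,a,a)$, $u=(a,-a)$ with $0\le a\le1$, and such a pair has cost $a$. So $(x^*,u^*)=(0,0)$ is the unique solution. The Hamiltonians are
\[
H_0(\xi,\mu)=(p_0-2\alpha-\gamma)\mu-\beta\xi,\qquad H_1(\xi,\mu)=p_1|\xi|-\beta\xi-\gamma\mu.
\]

Suppose that \ref{C1}--\ref{C7} hold as written. Every $\eta_t$ is zero because $S_t=\R$. The inequality in \ref{C4} gives $\beta=0$, and \ref{C5} at $t=1$ gives $\gamma=0$. The equation in \ref{C4} then gives $p_1=\alpha$, so \ref{C3} reads
\[
\alpha|y|\le p_0y\quad\text{for all }y\in\R.
\]
Taking $y=\pm1$ and using $\alpha\ge0$, we get $\alpha=p_0=0$. All the multipliers vanish, contrary to \ref{C2}. Hence \cite[Theorem 4.2]{KPCB19} fails for this problem.

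The conditions of Corollary \ref{cor:kpcb}(b), on the other hand, hold with $\alpha=p_1=1$ and all other multipliers zero. The adjoint inequality becomes $-|y|\le0$.

\subsection{Example 2: Transversality}
In this example and the next, $N=1$ and there are no frequency constraints, so $\beta$ and $\gamma$ are absent. Take
\[
f_0(\xi,\mu)=|\xi|,\quad c_0(\xi,\mu)=2\xi,\quad c_1(\xi)=-\xi,\quad S_0=[0,\infty),\quad S_1=U_0=\R.
\]
A feasible pair has cost $x_0$, so the zero pair is optimal. The equation in \ref{C4} gives $p_0=\alpha$. The uncorrected inequality in \ref{C4} reads $\alpha|y|\le(2\alpha+\eta_0)y$ for all $y$, and forces $\alpha=p_0=0$.

\subsection{Example 3: Hamiltonian maximization}
Take
\[
f_0(\xi,\mu)=\max\{\mu,2\mu\},\quad c_0(\xi,\mu)=\mu,\quad c_1=0,\quad S_0=S_1=\{0\},\quad U_0=\R.
\]
The zero pair is the only feasible one. The uncorrected condition \ref{C5} with $w=1$ and $w=-1$ gives $2p_0\le\alpha\le p_0$. Since $\alpha\ge0$, this again forces $\alpha=p_0=0$.

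\end{document}
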